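\documentclass[onecolumn,amssymb,amsmath,prb]{revtex4}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\item@run}[1]{\medskip\noindent{\em #1}}
\newcommand{\runin}[1]{\medskip\noindent{\em #1}}
\begin{document}
\title{On the optimal width of the narrowest resonance in a model for chaotic scattering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how broad the narrowest resonance in a bulk spectral window can be made by coupling a given $N\times N$ GUE Hamiltonian to $M$ channels. The coupling may depend on the Hamiltonian and may be arbitrarily strong. For a window of $n$ levels, $1\ll n\ll N$, and fixed $M$, the optimal width is of order $n^{-1/[M(M+2)]}$ level spacings. For $M\sim m\ln n$ and $n\le N^{1/2-\epsilon}$ there is a sharp transition at $m=2/\pi$. Below it the optimal width is $n^{\alpha+o(1)}$ spacings, where $\alpha(1+\alpha)=\pi^2m^2/2$. Above it every resonance can be removed from the window or made arbitrarily broad.
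\end{abstract}
\maketitle

The poles of the scattering matrix of an open chaotic system are well described by the spectra of non-Hermitian random matrices \cite{FS,review}. Among the poles in a given range of energies, the one closest to the real axis has a special role. It governs the decay at long times, and it is the first to lase when gain is added \cite{Schom}.

For broken time-reversal invariance the closed system is modelled by an $N\times N$ matrix $H$ from the Gaussian Unitary Ensemble (GUE), with density proportional to $\exp[-(N/2)\Tr H^2]$. We call its eigenvalues $\lambda_1<\dots<\lambda_N$ the levels. Their limiting density is $\nu(x)=(2\pi)^{-1}\sqrt{4-x^2}$. Opening $M$ channels replaces $H$ by
\begin{equation}
{\cal H}=H-i\hat\Gamma,\qquad \hat\Gamma\ge0,\qquad \operatorname{rank}\hat\Gamma\le M .
\end{equation}
The eigenvalues ${\cal E}_k=E_k-iY_k$ of ${\cal H}$ are the resonances, and $2Y_k\ge 0$ are their widths. If they are simple, the left and right eigenvectors can be normalised by $\langle L_k|R_l\rangle=\delta_{kl}$. The Petermann factors ${\cal O}_{kk}=\langle L_k|L_k\rangle\langle R_k|R_k\rangle$ then measure their non-orthogonality.

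We fix $E\in(-2,2)$ and write $\Delta=1/[N\nu(E)]$ for the mean spacing. The spectral window is $I=[E-W/2,E+W/2]$, and it contains about $n=W/\Delta$ levels. All limits are taken with $N\to\infty$, $n\to\infty$ and $W\to0$.

In this regime Fyodorov and Mehlig \cite{FM}, refining an argument of Ref.~\onlinecite{Schom}, found that for $M=1$ the width of the narrowest resonance in $I$ is exponentially distributed, with mean $\Delta/(\pi gn)$. Here $g\ge1$ is the renormalised coupling constant. Tuning the strength of the coupling therefore never improves on the order $\Delta/n$. They also computed the mean Petermann factor, whose full distribution was obtained in Ref.~\onlinecite{FO}. For fixed $M>1$ the small-width behaviour of the resonance density \cite{FS} points to a narrowest width of order $\Delta n^{-1/M}$. For large $M$ typical widths are of order $M\Delta$ \cite{review}. The broadest resonances have been studied in Ref.~\onlinecite{broad}.

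In all of this work the channels are chosen independently of $H$. We ask how far the narrowest width can be improved when they are adapted to $H$, and define
\begin{equation}\label{Ystar}
Y_*=\sup_{\hat\Gamma\ge0,\ \operatorname{rank}\hat\Gamma\le M}\ \min\{Y_k:\ E_k\in I\},
\end{equation}
with $\min\emptyset=\infty$. Optimal decay rates have a long history in the theory of damped vibrations \cite{damp}. The inverse spectral problem for one channel is also understood, when both $H$ and $\hat\Gamma$ may be chosen \cite{inverse}. We know of no earlier result on (\ref{Ystar}) for a given chaotic Hamiltonian.

Our first result concerns a fixed number of channels. Below, ``w.h.p.'' means with probability tending to one.

\runin{Theorem 1.} Let $M\ge1$ be fixed. For every $\epsilon>0$ there is a constant $C$ such that, for all large $N$, with probability at least $1-\epsilon$,
\begin{equation}\label{res1}
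C^{-1}n^{-1/[M(M+2)]}\le Y_*/\Delta\le C\,n^{-1/[M(M+2)]} .
\end{equation}

For one channel the order $\Delta/n$ of Ref.~\onlinecite{FM} can thus be raised to $\Delta n^{-1/3}$, and no further. This is the order of the smallest level spacing in the window \cite{BB}.

Much more can be gained once $M$ is of order $\ln n$. Our main result is the following.

\runin{Theorem 2.} Suppose that $M/\ln n\to m\in(0,\infty)$ and $\ln(1/W)/\ln n\to w\in[0,\infty]$. Put
\begin{equation}\label{alpha}
\alpha=\frac{\sqrt{1+2\pi^2m^2}-1}{2},\qquad a_*=\min(\alpha,w).
\end{equation}
(i) If $a_*<1$, then $\ln(Y_*/\Delta)/\ln n\to a_*$ in probability.\\
(ii) If $a_*>1$, that is, if $m>2/\pi$ and $w>1$, then $Y_*=\infty$ w.h.p.

\medskip
Since $N=n^{1+w+o(1)}$ for finite $w$, the condition $w>1$ means that $n$ is smaller than $\sqrt N$ by a power of $N$. For such windows $(2/\pi)\ln n$ channels are asymptotically necessary and sufficient to clear the region $\{E_k\in I,\ Y_k\le y\}$ for every $y$. With fewer channels, but still $m\ln n$ of them, all widths can be made a power of $n$ larger than $M\Delta$. For $w<1$ a sum rule prevents clearing at any $m$. The borderline $a_*=1$ is not covered.

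The mechanism is that $M$ channels can hide a fluctuation of the level staircase by $M$ levels, and no more. The problem is therefore tied to the extremes of a logarithmically correlated field \cite{FHK}. Indeed $2/\pi$ is twice the constant in the maximal deviation $\pi^{-1}\ln N$ of the GUE staircase, found in Ref.~\onlinecite{CFLW}.

Large widths have a price in non-orthogonality. The next bound is deterministic.

\runin{Theorem 3.} Let $H$ be any Hermitian matrix, and let ${\cal H}$ have simple eigenvalues. Suppose that $|{\cal E}_k-E|\ge y$ for all $k$, and that $(E-y/2,E+y/2]$ contains $p$ levels. Then
\begin{equation}\label{res3}
\max_k{\cal O}_{kk}\ge\frac{1}{25N^2}\exp\Big[\frac{2\pi}{9}\Big(\frac pM-1\Big)\Big].
\end{equation}

For example, let $H$ be GUE, $n\ge N^c$, $M=O(\ln n)$ and $0<a<1$. Then w.h.p.\ every coupling with simple resonances and with $Y_k\ge\Delta n^a$ throughout the window has a Petermann factor of at least $\exp(n^{a-o(1)})$.

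\medskip
The rest of the article contains the proofs. We first derive a constraint obeyed by every coupling, then estimate the fluctuations of the staircase, and finally construct couplings that nearly saturate the constraint.

Constants $c,C$ may depend on $E$ and on fixed parameters, but not on $N$ or $\hat\Gamma$. We write $I_0=[E-W/4,E+W/4]$ and $I^+=[E-W,E+W]$, and fix a compact interval $B\subset(-2,2)$ with $E$ in its interior. Let ${\cal N}(x)=\#\{j:\lambda_j\le x\}$ and $F(x)=\int_{-2}^x\nu$, and put
\begin{equation}
h={\cal N}-NF,\qquad \osc(J,d)=\sup\{|h(x)-h(x')|:\ x,x'\in J,\ |x-x'|\le d\}.
\end{equation}
To the resonances we attach the phase
\begin{equation}\label{phase}
\Phi(x)=\sum_k\theta_k(x),\qquad \theta_k(x)=\frac12+\frac1\pi\arctan\frac{x-E_k}{Y_k},
\end{equation}
where $\theta_k$ is the right-continuous unit step if $Y_k=0$. The constraint is a form of the classical bound on the spectral shift by the rank \cite{BY}.

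\runin{Lemma 1.} For every real $x$ we have $|\Phi(x)-{\cal N}(x)|\le M/2$.

\runin{Proof.} Write $\hat\Gamma=VV^\dagger$ with $V$ of size $N\times M$, and let $K(z)=V^\dagger(z-H)^{-1}V$. Then $\det(1+iK)=\det(z-{\cal H})/\det(z-H)$. For $\operatorname{Im}z>0$ the Hermitian part of $iK$ is non-negative, so the $M$ eigenvalues of $1+iK$ lie in the right half-plane. With principal branches,
\[
\Tr\ln[1+iK(z)]=\sum_k\ln(z-{\cal E}_k)-\sum_j\ln(z-\lambda_j),
\]
because both sides are analytic, have the same exponential and vanish at $i\infty$. The imaginary part of the left side is at most $\pi M/2$ in modulus. That of the right side tends to $\pi[{\cal N}(x)-\Phi(x)]$ as $z\to x$, except at finitely many $x$. Right-continuity covers the exceptions. $\square$

\medskip
Suppose now that $|{\cal E}_k-x_0|\ge y$ for all $k$, with $x_0$ real. Then $\Phi$ continues analytically to the disc $|z-x_0|\le y/2$, where $\pi\Phi'(z)=\sum_kY_k/[(z-{\cal E}_k)(z-{\cal E}_k^*)]$. Comparing term by term, we find for complex $z$ and real $x$ in this disc
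\begin{equation}\label{harnack}
|\Phi'(z)|\le4\Phi'(x_0),\qquad \Phi'(x)\ge\tfrac49\Phi'(x_0).
\end{equation}
If $(x_0-y/2,x_0+y/2]$ contains $p$ levels, Lemma 1 therefore gives
\begin{equation}\label{delay}
\tfrac14(p-M)\le y\,\Phi'(x_0)\le\tfrac94(p+M).
\end{equation}
If all resonances with $E_k\in I$ have $Y_k\ge y$, where $y\le W/4$, these bounds apply at every $x_0\in I_0$.

\runin{Proof of Theorem 3.} The scattering matrix $S(z)=1-2iV^\dagger(z-{\cal H})^{-1}V$ has determinant $\prod_k(z-{\cal E}_k^*)/(z-{\cal E}_k)$. Take $z=E-iy/2$. The inequality $\ln s\ge1-1/s$ and (\ref{delay}) give
\[
\ln|\det S(z)|\ge\sum_k\frac{yY_k}{|z-{\cal E}_k^*|^2}\ge\frac{4\pi}{9}\,y\,\Phi'(E)\ge\frac\pi9(p-M).
\]
Hence $\|S(z)\|\ge\exp[(\pi/9)(p/M-1)]$.

On the other hand, $\|V^\dagger R_k\|^2=Y_k\|R_k\|^2$, and similarly for $L_k$. The residue of $S$ at ${\cal E}_k$ thus has norm $2Y_k{\cal O}_{kk}^{1/2}$; this is the diagonal case of the residue relation of Ref.~\onlinecite{FM}. Since $Y_k\le|E-{\cal E}_k|\le2|z-{\cal E}_k|$ and ${\cal O}_{kk}\ge1$, we obtain $\|S(z)\|\le5N\max_k{\cal O}_{kk}^{1/2}$. $\square$

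\medskip
We turn to the level staircase. It is convenient to use the unfolded variable $u=NF(x)$ and to write $\eta(u)=h(x)$. Besides the semicircle law and the fact that $\|H\|\le3$ w.h.p., we use three published results.

(A) The levels form a determinantal process whose kernel $K_N$ is an orthogonal projection. Uniformly on compact subsets of $(-2,2)$,
\[
\frac{K_N(x,x')}{N\nu(x)}=\frac{\sin\pi(u-u')}{\pi(u-u')}+O(1/N)
\]
(Ref.~\onlinecite{SV}, Theorem 2.8). The same holds with $\nu(x)$ replaced by $\sqrt{\nu(x)\nu(x')}$, since the ratio of the two is $1+O(|u-u'|/N)$.

(B) For such a process the number of points in an interval is distributed as a sum of independent Bernoulli variables. The process is also negatively associated: if increasing events depend on disjoint intervals, the probability that they all fail is at most the product of their failure probabilities \cite{Lyons}.

(C) Fix real numbers $t_1,\dots,t_k$. Let $D_N$ be the $N\times N$ Toeplitz determinant with symbol $\prod_je^{t_j(\vartheta-\vartheta_j-\pi)/2\pi}$, where each $\vartheta-\vartheta_j$ is taken in $(0,2\pi)$. Uniformly in distinct $\vartheta_j$,
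\[
\ln D_N=\frac{\ln N}{4\pi^2}\sum_jt_j^2-\frac1{2\pi^2}\sum_{i<j}t_it_j\ln\Big(\Big|\sin\frac{\vartheta_i-\vartheta_j}2\Big|+\frac1N\Big)+O(1)
\]
(Ref.~\onlinecite{Fahs}, Theorem 1.1, for pure jumps).

For sums $\xi=\sum_it_i\eta(u_i)$ and $\xi'=\sum_jt'_j\eta(u'_j)$, each with coefficients adding up to zero, define
\begin{equation}
{\cal C}(\xi,\xi')=-\sigma^2\sum_{i,j}t_it'_j\ln(1+|u_i-u'_j|),\qquad\sigma^2=\frac1{2\pi^2}.
\end{equation}

\runin{Lemma 2.} For fixed $t_i$ with $\sum_it_i=0$ we have $\ln\langle e^{\xi}\rangle=\frac12{\cal C}(\xi,\xi)+O(1)$. The error is uniform when the corresponding $x_i$ stay in a compact subset of $(-2,2)$ and $|u_i-u_j|\le N^{2/3}$.

\runin{Proof.} Coinciding points may be merged. Let $f(u)=\sum_it_i{\bf1}_{u\le u_i}$. This function is bounded and is supported in an interval of length $\ell\le N^{2/3}$. The variable $\xi$ is the sum of $f$ over the unfolded levels, minus $\int f\,du$. For the circular unitary ensemble with $u=N\vartheta/2\pi$, the average $\langle e^\xi\rangle$ equals $D_N$, and (C) gives the claim.

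To compare the two ensembles, let $K_0$ and $K_1$ be their Hermitian unfolded kernels, restricted to this interval. By (A), the kernel $\delta K=K_1-K_0$ is pointwise $O(1/N)$. Put $K_s=K_0+s\,\delta K$ and $\phi=e^f-1$. The averages to be compared are $e^{-\int f}\det(1+\phi K_s)$ at $s=0$ and $s=1$.

Since $0\le K_s\le1$, we have $1+K_s^{1/2}\phi K_s^{1/2}\ge e^{-\|f\|_\infty}$. It follows that $\|(1+\phi K_s)^{-1}\|\le C$. Now
\[
\frac{d}{ds}\ln\det(1+\phi K_s)=\Tr(\phi\,\delta K)-\Tr\big[(1+\phi K_s)^{-1}\phi K_s\,\phi\,\delta K\big].
\]
The first term is $O(\ell/N)$. The second is at most $C\|K_s\|_{\rm HS}\|\delta K\|_{\rm HS}\le C\ell^{1/2}\cdot\ell/N=O(1)$. $\square$

\medskip
The next lemma gives the largest oscillation of $h$ at a prescribed scale. Its lower bound adapts the change-of-measure method familiar from branching random walks. Put
\begin{equation}
\kappa(a,b)=\pi^{-1}\sqrt{2a(a+b)},\qquad\mbox{so that}\quad\kappa(\alpha,1)=m,\quad\kappa(b,b)=2b/\pi .
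\end{equation}

\runin{Lemma 3.} Let $0<a\le b$ and $\epsilon>0$. Let $J\subset B$ be a deterministic interval of length $\Delta n^{b+o(1)}$, and let $d=\Delta n^{a+o(1)}\le\Delta N^{3/5}$. Then w.h.p.\ $\osc(J,d)\le[\kappa(a,b)+\epsilon]\ln n$. If $a<b$, then also w.h.p.\ $\osc(J,d)\ge[\kappa(a,b)-\epsilon]\ln n$.

\runin{Proof.} Since ${\cal N}$ is monotone, it suffices for the upper bound to consider integer $u,u'$, at the cost of an additive constant. There are $n^{a+b+o(1)}$ relevant pairs. By Lemma 2 and Chernoff's inequality, $\eta(u')-\eta(u)$ exceeds $s\ln n$ with probability at most $n^{-\pi^2s^2/2a+o(1)}$. A union bound proves the first claim.

For the lower bound fix $q$ with $2<q<1+b/a$, and put $t=\sqrt q/\sigma$. Let $\ell=cd/\Delta$, with $c$ small enough that an unfolded length $3\ell$ corresponds to a length at most $d$. The unfolded image of $J$ contains $n^{b-a+o(1)}$ disjoint blocks of length $3\ell$. In the left and right thirds of one block take grids of spacing $r_0$, a large constant to be chosen.

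For $u$ in the left grid and $v$ in the right grid let $X=\eta(v)-\eta(u)$. By Lemma 2, $\langle e^{tX}\rangle\asymp\ell^q$. Let $Q$ be the probability measure with density $e^{tX}/\langle e^{tX}\rangle$. For fixed $s$, Lemma 2 also gives
\begin{equation}\label{tilt}
\ln\langle e^{s\xi}\rangle_Q=st\,{\cal C}(\xi,X)+\tfrac12s^2\,{\cal C}(\xi,\xi)+O(1).
\end{equation}
Taking $\xi=X$ shows that $X/\ln\ell\to2\sigma\sqrt q$ in $Q$-probability, uniformly in $u,v$.

We claim that under $Q$ the point $v$ is likely to be the unique maximiser of $\eta$ on its grid. Since $q>2$, we can fix an integer $k$ and $\rho\in(0,1)$ with $\rho^2q>2(1+1/k)$. For $r=2^jr_0\le\ell$ consider the grid points $v'$ with $r\le|v'-v|<2r$, and put
\[
\bar\eta=\frac1k\sum_{i=1}^k\eta\big(v+(2+i)r\big),\qquad\xi_1=\eta(v)-\bar\eta,\qquad\xi_2=\eta(v')-\bar\eta .
\]
The $k+2$ points appearing here have mutual distances of order $r$, and their distances from $u$ are of order $\ell$. Hence, up to $O(1)$,
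\[
{\cal C}(\xi_1,X)=\sigma^2\ln r,\qquad{\cal C}(\xi_2,X)=0,\qquad{\cal C}(\xi_1,\xi_1)={\cal C}(\xi_2,\xi_2)=\sigma^2(1+1/k)\ln r .
\]
With $\tau=\rho t\sigma^2\ln r$, Chernoff's inequality and (\ref{tilt}) yield
\[
Q(\xi_1\le\tau)\le Cr^{-c},\qquad Q(\xi_2\ge\tau)\le Cr^{-\rho^2q/[2(1+1/k)]}\le Cr^{-1-c}.
\]
If $\eta(v')\ge\eta(v)$, one of these two events occurs. The first does not depend on $v'$, and there are $O(r)$ choices of $v'$. Summing over $r$, we see that $v$ fails to be the unique maximiser with $Q$-probability at most $Cr_0^{-c}$. With reference points to the left of $u$, the same argument shows that $u$ is the unique minimiser on its grid, up to the same error.

Fix $\delta>0$. Let $A_{uv}$ be the event that $u$ and $v$ are these unique extremisers and that $|X/\ln\ell-2\sigma\sqrt q|\le\delta$. For large $r_0$ and $N$ we have $Q(A_{uv})\ge1/2$. Therefore
\[
\Prob(A_{uv})=\langle e^{tX}\rangle\,\langle e^{-tX}{\bf1}_{A_{uv}}\rangle_Q\ge c\,\ell^{-q-t\delta}.
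\]
The events $A_{uv}$ are disjoint. So with probability at least $c\,\ell^{2-q-t\delta}$ the block contains a pair with $X\ge(2\sigma\sqrt q-\delta)\ln\ell$.

The existence of such a pair is an increasing event of the levels in the block. By (B), the probability that it fails in every block is at most $\exp[-n^{a+b-aq-at\delta+o(1)}]$, which tends to zero for small $\delta$. Finally, $2\sigma a\sqrt q\to\kappa(a,b)$ as $q\to1+b/a$. $\square$

\medskip
For fixed $M$ we need instead the probability of a tight cluster of levels.

\runin{Lemma 4.} Fix $k\ge1$. For large $N$ and $s\le c$, the probability that an interval of length $s\Delta$ in $B$ contains at least $k$ levels lies between $cs^{k^2}$ and $Cs^{k^2}$.

\runin{Proof.} We have $K_N(x,x')=\sum_{j<N}\varphi_j(x)\varphi_j(x')$, where $\varphi_j''=[N^2x^2/4-N(j+1/2)]\varphi_j$. Together with $K_N(x,x)\le CN$, this equation bounds every derivative of the locally rescaled kernel. The local convergence in (A) therefore holds with all derivatives.

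Divide the $k$-point correlation function by the squared Vandermonde determinant of its arguments. The result is a determinant of divided differences of the kernel. For the sine kernel at coinciding points it is a positive multiple of the Gram determinant of $1,\zeta,\dots,\zeta^{k-1}$ on $[-\pi,\pi]$. So the ratio is bounded above and below on short intervals. The mean number $S_k$ of $k$-element sets of levels in the interval is thus of order $s^{k+k(k-1)}=s^{k^2}$. The probability in question lies between $S_k-kS_{k+1}$ and $S_k$. $\square$

\runin{Proof of Theorem 1.} Put $s_0=\Delta n^{-1/[M(M+2)]}$, and note that $(M+1)^2-1=M(M+2)$. Fix $0<\delta<1/[M(M+2)]$ and an integer $k_0$ with $\delta(k_0^2-1)>1$. Lemma 4 has three consequences.

First, by a union bound, w.h.p.\ every interval of length $\Delta n^{-\delta}$ meeting $I$ contains fewer than $k_0$ levels. Second, again by a union bound, some interval of length $s$ in $I$ contains $M+1$ levels with probability at most $C(s/s_0)^{M(M+2)}$. Third, by (B), some such interval in $I_0$ does so with probability at least $1-\exp[-c(s/s_0)^{M(M+2)}]$.

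For the upper bound let $s$ be a large multiple of $s_0$. Take an interval of length $s$ in $I_0$ containing $M+1$ levels, and call its centre $x_0$. Suppose that $Y_*>y$, where $s\le y\le\Delta n^{-\delta}$, and choose a coupling accordingly. By Lemma 1, $\Phi$ increases by at least one over the interval, so (\ref{harnack}) gives $4s\Phi'(x_0)\ge1$. By (\ref{delay}), $y\Phi'(x_0)\le\frac94(k_0+M)$. Hence $y\le9(k_0+M)s$, and so $Y_*\le9(k_0+M)s$.

For the lower bound let $s$ be a small multiple of $s_0$, so that any $M+1$ consecutive levels in $I$ span more than $s$. Distribute the levels in $I$ cyclically among $M$ classes. Within one class,
\[
\sum_{i\ne j}\frac1{|\lambda_i-\lambda_j|}\le\frac{2k_0}{s}+\frac{Cn^\delta\ln n}{\Delta}\le\frac{3k_0}{s}.
\]
Let $v_c$ be the sum of the unit eigenvectors of class $c$. Take $\hat\Gamma=\gamma\sum_cv_cv_c^\dagger$ with $\gamma=s/(20k_0)$. The classes decouple, and the secular equation of the class of $\lambda_j$ reads
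\[
z-\lambda_j+i\gamma=-i\gamma(z-\lambda_j)\sum_{i\ne j}\frac1{z-\lambda_i}.
\]
On the disc $|z-\lambda_j+i\gamma|\le\gamma/2$ the right side is at most $9\gamma^2k_0/s<\gamma/2$ in modulus. By Rouch\'e's theorem each of these discs, which are disjoint within a class, contains one resonance of the class. The levels outside $I$ are not coupled and do not move. Hence $Y_*\ge\gamma/2$. $\square$

\runin{Proof of the upper bound in Theorem 2(i).} There are two obstructions. Suppose first that $a_*=w<1$. Here we use a sum rule of Bode--Fano type \cite{Fano}. When $\|H\|\le3$ we have $|E_k|\le3$, and Lemma 1 at $x=4$ gives $\sum_k\arctan(Y_k/7)\le\pi M/2$. Thus $\sum_k\min(Y_k,1)\le CM$.

Suppose that all resonances with $E_k\in I$ have $Y_k\ge y$, where $y\le W/4$. Then each $\theta_k$ increases over $I_0$ by at most $\min(Y_k,1)/y$. For $E_k\in I$ this bound is at least one. For $E_k\notin I$ it follows from $\theta_k'\le16Y_k/(\pi W^2)$ on $I_0$ and $0\le\theta_k\le1$. By Lemma 1 and (B), w.h.p.\ $\Phi$ increases over $I_0$ by at least $n/4$. So $y\le CM/n=\Delta n^{w+o(1)}$, which excludes $y=\Delta n^{w+\epsilon}$ for every small $\epsilon>0$.

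Suppose next that $\alpha<\min(w,1)$. Choose $\alpha<a_1<a_2<\min(w,1)$ and put $y=\Delta n^{a_2}$. Note that $n^{a_2}\le\min(n,1/W)\le\sqrt N$. By Lemma 3, w.h.p.
\begin{equation}\label{event}
\osc(I,y)\le C\ln n,\qquad\osc(I_0,\Delta n^{a_1})\ge(m+c)\ln n .
\end{equation}
Assume that $Y_*>y$, and choose a coupling accordingly. For $x_0\in I_0$ let $\psi=\Phi-NF-\Phi(x_0)+NF(x_0)$. By (\ref{harnack}), (\ref{delay}) and (\ref{event}), $\psi$ is analytic and $O(n)$ in the disc $|z-x_0|\le y/2$. On the real diameter it is $O(\ln n)$, by Lemma 1 and (\ref{event}).

A Taylor polynomial of degree $O(\ln n)$ therefore approximates $\psi$ within one for $|z-x_0|\le y/4$. By Bernstein's inequality on $[x_0-y/4,x_0+y/4]$, the derivative of this polynomial is $O(y^{-1}\ln^2n)$ for real $|x-x_0|\le y/8$. For $|x-x_0|\le\Delta n^{a_1}$, Lemma 1 now gives
\[
|h(x)-h(x_0)|\le M+|\psi(x)|\le M+1+O(n^{a_1-a_2}\ln^2n).
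\]
This contradicts (\ref{event}). As $a_2$ may be taken arbitrarily close to $\alpha$, the upper bound follows. $\square$

\medskip
It remains to construct good couplings. We couple $M-1$ channels very strongly. Each of them then produces one very broad resonance and effectively removes a state from the system, which is the trapping effect of Ref.~\onlinecite{SZ}. The removed states are chosen so that the remaining levels are exactly those needed by the last channel.

Let $z_1,\dots,z_L$ be target poles in the open lower half-plane, with repetitions allowed and $L\le N-M+1$. Let $\Phi_0$ be their phase, defined as in (\ref{phase}). Define $\mu_1<\dots<\mu_L$ by $\Phi_0(\mu_j)=j-1/2$. Their counting function ${\cal N}_0$ satisfies $|{\cal N}_0-\Phi_0|\le1/2$. Put $G={\cal N}-{\cal N}_0$.

\runin{Lemma 5.} Suppose that\\
(a) $G(x)-G(x')\le M-1$ whenever $x\le x'$, and also whenever $x,x'\in I^+$;\\
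(b) $0\le G(x)\le N-L$ for all $x$.\\
Then $Y_*\ge\min\{|\operatorname{Im}z_k|:\operatorname{Re}z_k\in I\}$.

\runin{Proof.} We first realise the targets with one channel, by the Hermite--Biehler argument (compare Ref.~\onlinecite{inverse}). Write $\prod_k(z-z_k)=P_1(z)+iP_2(z)$ with real polynomials $P_1,P_2$. On the real axis $P_2/P_1=-\tan\pi\Phi_0$. So $P_1$ has the zeros $\mu_j$, and $P_2/P_1=\sum_jv_j^2/(z-\mu_j)$ with $v_j^2=1/[\pi\Phi_0'(\mu_j)]>0$. This says that $\operatorname{diag}(\mu_j)-ivv^\dagger$ has the eigenvalues $z_k$.

Next we add levels outside $I$. Let $U_x=(-\infty,x]$ for $x\notin I^+$ and $U_x=(-\infty,E+W]$ for $x\in I^+$. Put
\[
{\cal N}_1(x)=\max\Big\{0,\ \sup_{U_x}G-(M-1)\Big\}.
\]
This function is integer-valued, non-decreasing, right-continuous and constant on $I^+$. By (b) it rises from $0$ to $N-L-M+1$. By (a) and (b), $G-(M-1)\le{\cal N}_1\le G$.

Hence ${\cal N}_0+{\cal N}_1$ is the counting function of $N-M+1$ numbers $\mu'_j$ with $\lambda_j\le\mu'_j\le\lambda_{j+M-1}$. The theorem of Fan and Pall \cite{FP} states that any such numbers are the eigenvalues of the compression $H_{\cal V}$ of $H$ to some subspace ${\cal V}$ of codimension $M-1$.

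Regard $v$ as a vector of ${\cal V}$, with components $v_j$ along the eigenvectors belonging to the $\mu_j$. Let $\Pi$ be the orthogonal projection onto ${\cal V}^\perp$, and take $\hat\Gamma_t=vv^\dagger+t\Pi$. As $t\to\infty$,
\[
(it)^{-(M-1)}\det(z-H+i\hat\Gamma_t)\to\det{}_{\cal V}(z-H_{\cal V}+ivv^\dagger)
\]
coefficient by coefficient. So $N-M+1$ resonances converge to the $z_k$ and to the jump points of ${\cal N}_1$, and the latter lie outside the closed interval $I$. The other $M-1$ resonances tend to infinity. Their real parts are bounded by $\|H\|$, so their widths diverge. $\square$

\medskip
For the GUE the hypotheses need only be checked near the window. From now on $M/\ln n\to m$.

\runin{Lemma 6.} Let $\epsilon>0$, and let $R\to0$ be deterministic with $W\le R\le\Delta n^2$. There is a constant $A\ge2$ such that, with $J=[E-AR,E+AR]$, the following holds w.h.p. Let the targets, which may depend on $H$, satisfy
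\begin{equation}\label{size}
|\operatorname{Re}z_k-E|\le R,\qquad|\operatorname{Im}z_k|\le R,\qquad L\le7R/\Delta,\qquad\sum_k|\operatorname{Im}z_k|=o(1).
\end{equation}
Suppose that $G_0={\cal N}-\Phi_0$ satisfies
\begin{equation}\label{central}
G_0(x)-G_0(x')\le(m-3\epsilon)\ln n
\end{equation}
for all $x\le x'$ in $J$ and for all $x,x'\in I^+$. Then (a) and (b) hold.

\runin{Proof.} For $|x-E|\ge2R$ we have
\[
\Phi_0'(x)\le\frac{4}{\pi(x-E)^2}\sum_k|\operatorname{Im}z_k|\le\beta(x),\qquad\beta(x)=\frac{9R^2}{\Delta(x-E)^2}.
\]
By the first inequality, $\Phi_0$ increases by $o(1)$ outside $B$, so all $\mu_j$ lie in $B$. By the semicircle law there are w.h.p.\ at least $cN$ levels on each side of $B$, whereas $L=o(N)$. This proves (b).

Cut each of the two components of $B\setminus J$ into consecutive cells with $\int\beta=1$, leaving at most one incomplete cell at the end. There are $O(n^2)$ cells. By (A), each contains on average at least $cA^2$ levels. Let $k=\lceil\epsilon\ln n\rceil$. By (B) and Chernoff's inequality, for large $A$ a run of $k$ consecutive cells contains fewer than $k$ levels with probability at most $e^{-cA^2k/8}\le n^{-3}$. So w.h.p.\ no run does.

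On this event every interval $U\subset B\setminus J$ contains at least $\int_U\beta-k-2$ levels. Hence $G_0(x)-G_0(x')\le\epsilon\ln n+O(1)$ whenever $x\le x'$ lie on the same side of $J$. Split an arbitrary interval $[x,x']$ at the ends of $J$ and use (\ref{central}). This gives $G(x)-G(x')\le(m-\epsilon)\ln n+O(1)\le M-1$. For $x,x'\in I^+$ the same bound follows directly from (\ref{central}). $\square$

\runin{Proof of the lower bound in Theorem 2(i).} Let $a<a_*$, where $a$ may be negative, and put $y=\Delta n^a$. Choose $a'$ slightly larger than $\max(a,0)$, so that $a'<\min(\alpha,1)$ and $n^{a'}\le N^{3/5}$. Put $d=\Delta n^{a'}$ and $R=2W$. Since $\kappa(a',1)<m$, we can fix $\epsilon>0$ with $\kappa(a',1)<m-4\epsilon$. Take $J$ from Lemma 6 and put $D=(m-4\epsilon)\ln n$. By Lemma 3, w.h.p.\ $\osc(J',d)\le D$, where $J'$ is the concentric interval of twice the length.

We first smooth the staircase. Let $\tilde h$ be the convolution of the function $x\mapsto\sup_{|x'-x|\le d/2}h(x')$ with a fixed smooth probability density, rescaled to have support in $[-d/2,d/2]$. On $J$ we then have
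\[
0\le\tilde h-h\le D,\qquad|\tilde h^{(j)}|\le C_jDd^{-j}\quad(j\ge1).
\]
Put $T=NF+\tilde h$ and $f=T'$. Then $f=[1+o(1)]/\Delta$ and $|f^{(j)}|\le C_jNd^{-j}$ on $J$.

Next we represent $f$ on $I^+$ as a positive superposition of Lorentzians of half-width $y$. Let ${\cal P}$ denote convolution with $y/[\pi(x^2+y^2)]$, and let $\|\phi\|_j=\max_{i\le j}d^i\sup|\phi^{(i)}|$. The symmetric second difference of $\phi$ with step $s$ is at most $4\|\phi\|_2\min(1,s^2/d^2)$. Integrating against the Lorentzian, and doing the same for the derivatives of $\phi$, we get
\begin{equation}\label{poisson}
\|(1-{\cal P})\phi\|_j\le C\,(y/d)\,\|\phi\|_{j+2}.
\end{equation}
Let $0\le\chi\le1$ be a smooth cutoff at scale $W$, equal to one on $I^+$ and supported in $[E-R,E+R]$. On $J$ define
\[
f_0=f,\qquad f_{j+1}=f+(1-{\cal P})(\chi f_j).
\]
Then $f_{j+1}-f_j=[(1-{\cal P})\chi]^{j+1}f$, which is $O\big(N(y/d)^{j+1}\big)$ by (\ref{poisson}). Since $y/d=n^{a-a'}$, we can fix $j$ so that this difference is $o(1/W)$. Moreover $f_j=[1+o(1)]/\Delta>0$. The non-negative density $\varrho=\chi f_j$ satisfies on $J$
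\begin{equation}\label{deconv}
{\cal P}\varrho=f-(1-\chi)f_j-(f_{j+1}-f_j)=f-(1-\chi)f_j+o(1/W).
\end{equation}

Take the targets $z_k=x_k-iy$, where $\int_{-\infty}^{x_k}\varrho=k$ for $k=1,\dots,L=\lfloor\int\varrho\rfloor$. The counting function of the $x_k$ is within one of $\int_{-\infty}^x\varrho$, and $\Phi_0$ is its image under ${\cal P}$. So $\Phi_0$ is within one of $\int_{-\infty}^x{\cal P}\varrho$. By (\ref{deconv}), $T-\Phi_0$ is within $O(1)$ of a function that is non-decreasing on $J$ and constant on $I^+$.

Since $G_0=(h-\tilde h)+(T-\Phi_0)$, the left side of (\ref{central}) is at most $D+O(1)$, as required. Conditions (\ref{size}) hold as well: $L\le[2+o(1)]R/\Delta$, and $Ly=O(n^aW)\to0$ because $a<w$. Lemmas 5 and 6 give $Y_*\ge\Delta n^a$ w.h.p. $\square$

\runin{Proof of Theorem 2(ii).} Here the targets are explicit and do not depend on $H$. Put $R=Wn^\delta$, with $0<\delta<1$ so small that $2(1+\delta)/\pi<m$ and $1+2\delta<w$. Then $NR^2\to0$. Fix $\epsilon>0$ with $2(1+\delta)/\pi<m-4\epsilon$, and take $J$ from Lemma 6. Lemma 3 with $a=b=1+\delta$ shows that w.h.p.\ $h$ varies by at most $(m-4\epsilon)\ln n$ on all of $J$.

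Fix an even integer $p$ with $2p\delta>1$, and let $\vartheta_j=j\pi/(p+1)$ for $j=1,\dots,p$. Place targets at the points $E+Re^{-i\vartheta_j}$, with multiplicities equal to the nearest integers to
\[
\frac{2\pi R}{(p+1)\Delta}\sin\vartheta_j .
\]
The rounding changes $\Phi_0$ by at most $p$. Without it we have, with $\tau=(x-E)/R$,
\begin{equation}\label{cheb}
\Delta\,\Phi_0'(x)=\frac2{p+1}\sum_{j=1}^p\frac{\sin^2\vartheta_j}{1-2\tau\cos\vartheta_j+\tau^2}=\frac{1-\tau^{2p}}{1-\tau^{2p+2}} .
\end{equation}
The last equality is the partial fraction expansion of the ratio $U_{p-1}/U_p$ of Chebyshev polynomials of the second kind, evaluated at $(\tau+\tau^{-1})/2$.

The right side of (\ref{cheb}) never exceeds one, and on $I^+$ it is at least $1-n^{-2p\delta}$. Also $NF(x)=NF(E)+(x-E)/\Delta+o(1)$ on $J$, since $NR^2\to0$. Thus $NF-\Phi_0$ is within $O(1)$ of a function that is non-decreasing on $J$ and constant on $I^+$. As $G_0=h+(NF-\Phi_0)$, condition (\ref{central}) follows. Conditions (\ref{size}) hold because $L\le2\pi R/\Delta+p$ and $LR=O(NR^2)$.

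Finally, since $p$ is even, $|\operatorname{Re}z_k-E|\ge R\sin[\pi/(2p+2)]>W$ for every target. No target has its real part in $I$, and Lemmas 5 and 6 give $Y_*=\infty$. $\square$

\medskip
To summarise, the best attainable width of the narrowest resonance is set by the largest fluctuations of the level staircase of the closed system. For fixed $M$ these are clusters of $M+1$ levels. For $M$ of order $\ln n$ they are mesoscopic extremes, which for $w>1$ produce a transition at $M=(2/\pi)\ln n$.

Several questions remain open. The construction for Theorem 2 uses very strong channels, and we do not know the optimum under a prescribed bound on $\|\hat\Gamma\|$. The behaviour at $a_*=1$ is undetermined. Lemmas 1 and 5 do not depend on the symmetry class, so the larger number variance of time-reversal invariant systems suggests the threshold $(2\sqrt2/\pi)\ln n$ in that case. We have not proved this.

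\begin{thebibliography}{99}
\bibitem{FS} Y. V. Fyodorov and H.-J. Sommers, {\it J. Math. Phys.} {\bf 38} (1997), 1918.
\bibitem{review} Y. V. Fyodorov and D. V. Savin, arXiv:2606.10957.
\bibitem{Schom} H. Schomerus, K. M. Frahm, M. Patra and C. W. J. Beenakker, {\it Physica A} {\bf 278} (2000), 469.
\bibitem{FM} Y. V. Fyodorov and B. Mehlig, {\it Phys. Rev. E} {\bf 66} (2002), 045202(R); arXiv:cond-mat/0207166.
\bibitem{FO} Y. V. Fyodorov and M. Osman, arXiv:2105.03665.
\bibitem{broad} G. Dubach and L. Erd\H{o}s, {\it Electron. Commun. Probab.} {\bf 28} (2023); Y. V. Fyodorov, B. A. Khoruzhenko and M. Poplavskyi, arXiv:2211.00180.
\bibitem{damp} S. Cox and E. Zuazua, {\it Comm. Partial Differential Equations} {\bf 19} (1994), 213; K. Ammari and C. Castro, arXiv:1707.09155.
\bibitem{inverse} Yu. Arlinskii and E. Tsekanovskii, {\it J. Funct. Anal.} {\bf 241} (2006), 383; R. Kozhan, {\it J. Stat. Phys.} {\bf 168} (2017), 92.
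\bibitem{BB} G. Ben Arous and P. Bourgade, {\it Ann. Probab.} {\bf 41} (2013), 2648.
\bibitem{FHK} Y. V. Fyodorov, G. A. Hiary and J. P. Keating, {\it Phys. Rev. Lett.} {\bf 108} (2012), 170601; L.-P. Arguin, D. Belius and P. Bourgade, {\it Commun. Math. Phys.} {\bf 349} (2017), 703.
\bibitem{CFLW} T. Claeys, B. Fahs, G. Lambert and C. Webb, {\it Duke Math. J.} {\bf 170} (2021), 2085; arXiv:1906.01561.
\bibitem{BY} M. Sh. Birman and D. R. Yafaev, {\it St. Petersburg Math. J.} {\bf 4} (1993), 833.
\bibitem{SV} K. Schubert and M. Venker, {\it Electron. J. Probab.} {\bf 20} (2015); arXiv:1505.07664.
\bibitem{Lyons} R. Lyons, ``Determinantal probability: basic properties and conjectures'', in {\it Proceedings of the ICM 2014}; arXiv:1406.2707.
\bibitem{Fahs} B. Fahs, {\it Commun. Math. Phys.} {\bf 383} (2021), 685; arXiv:1909.07362.
\bibitem{Fano} R. M. Fano, {\it J. Franklin Inst.} {\bf 249} (1950), 57.
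\bibitem{SZ} V. V. Sokolov and V. G. Zelevinsky, {\it Nucl. Phys. A} {\bf 504} (1989), 562.
\bibitem{FP} K. Fan and G. Pall, {\it Canad. J. Math.} {\bf 9} (1957), 298.
\end{thebibliography}
\end{document}
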